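# On the Number of Noise Refreshes Needed for Self-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation fits a model by training it to tell data from noise. Goodfellow (2014) observed that if the noise is replaced by a copy of the model after every step, the expected gradient is proportional to that of maximum likelihood. Each replacement requires a new sampler, so one would like to make as few as possible. We determine how many are needed for black-box exponential families, including the leading constant. Suppose that the log likelihood varies by at most $D$ over the parameter set, that each refresh supplies $N$ samples, and that $D$ and the dimension are $N^{o(1)}$. We show: (i) A trust-region form of self-contrastive estimation comes within $N^{-\alpha}$ of the maximum log likelihood after a number of refreshes given by a logarithmic integral. For $D\gg\log N$ this number is $(1+o(1))D\log\frac1{1-\alpha}$. (ii) No learner improves the leading constant, even if it samples from $N$ different models at each refresh. (iii) Even when the data come from the model, a sample budget polynomial in $D$ requires $\Omega(D)$ refreshes.

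## 1 Introduction

The likelihood of an unnormalized model involves a partition function that usually cannot be computed. Noise-contrastive estimation (NCE) avoids it by solving a classification problem (Gutmann and Hyvärinen, 2012). Given a data distribution $p_d$, a noise generator $p_g$ and a class weight $\nu$, it trains the model $p_m$ to maximize

$$V_\nu=\mathbb E_{p_d}\log\frac{p_m}{p_m+\nu p_g}+\nu\,\mathbb E_{p_g}\log\frac{\nu p_g}{p_m+\nu p_g}.$$

The two extreme ways of managing the generator are well understood. A generator that never changes can be very inefficient. With Gaussian noise, the error of NCE can be exponential in the dimension (Lee et al., 2023), much as importance sampling typically needs a sample size exponential in a KL divergence (Chatterjee and Diaconis, 2018). At the other extreme is the *self-contrastive estimation* (SCE) of Goodfellow (2014), which copies the model into the generator at every step and recovers the expected gradient of maximum likelihood estimation (MLE).

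Practical methods lie in between. Xu (2022) refreshes the generator periodically and finds experimentally that shorter periods give better samples. Self-play fine-tuning also trains in rounds against a frozen copy (Chen et al., 2024; Zheng et al., 2025). In statistics, Geyer and Thompson (1992) proposed maximizing an importance-sampled likelihood near the current parameter and then resampling. Hummel et al. (2012) developed step rules for this method, and Miasojedow et al. (2014) studied the asymptotics of adaptive versions. To our knowledge, the number of refreshes that such methods require has not been determined.

We study this question for exponential families

$$p_\theta(x)=h(x)e^{\langle\theta,T(x)\rangle}/Z(\theta),\qquad\theta\in\Theta,$$

where $\Theta\subset\mathbb R^k$ is compact and convex and $0<Z<\infty$ on $\Theta$. Let $p_d$ be the empirical distribution of a finite training set on which $h>0$, and let $m=\mathbb E_{p_d}T$. Up to a constant, the negative log likelihood is $F(\theta)=\log Z(\theta)-\langle\theta,m\rangle$. It is convex, lower semicontinuous, and continuous along segments. We call $G=F-\min_\Theta F$ the *gap*. Our only quantitative assumption is that

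$$G(\theta)\le D\quad\text{for all }\theta\in\Theta,$$

where $D\ge1$. Measuring a convex problem by the range of its objective follows Nemirovski and Yudin (1983).

A *learner with $R$ refreshes* knows $T$, $\Theta$, $D$ and the training set, and treats $h$ as a black box. At each refresh it names $N$ parameters in $\Theta$, not necessarily distinct, and receives an independent exact sample from each of these models. It sees $h$ on all samples and training points. It may also evaluate $h$ at $NR$ further points, chosen adaptively at any time. It has unlimited computation and randomness, and finally returns some $\hat\theta\in\Theta$. This covers SCE for unnormalized models with any refresh schedule, noise annealed along a path in $\Theta$, and any external noise that the learner generates itself.

Let $R^*(\epsilon)$ be the least $R$ for which some learner achieves $G(\hat\theta)\le\epsilon$ with probability at least $2/3$ on every such problem. Our main result is the following.

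**Theorem.** *Let $N\to\infty$ and write $L=\log N$. Suppose that $1\le D\le N^{o(1)}$ and $(D+L)^4\le k\le N^{o(1)}$. For every fixed $\alpha\in(0,1)$,*

$$R^*(N^{-\alpha})=(1+o(1))\int_0^{\alpha L}\frac{dr}{\log\frac{D+L}{D+r}}.\tag{1}$$

*If also $D/L\to\infty$, then for every fixed $\epsilon>0$,*

$$R^*(\epsilon)=(1+o(1))\,\frac{D\log D}{L}.\tag{2}$$

The theorem and its proof show that

- When $D\gg\log N$, the count in Eq. 1 is asymptotic to $D\log\frac1{1-\alpha}$. Thus for fixed $R/D$, the best achievable gap is $N^{-1+e^{-R/D}+o(1)}$.
- When $D\ll\log N$, it is asymptotic to $\log N\int_0^\alpha dx/\log(1/x)$. Even for $D=1$, a gap of $N^{-1/2}$ takes about $0.379\log N$ refreshes.
- The optimum is attained with one copy of the model per refresh, by maximizing $V_\nu$ over a trust region.

Related trade-offs are known for other problems. Guo et al. (2026) prove lower bounds for non-adaptive estimation of partition ratios from Gibbs samples, and Haghtalab et al. (2025) trade rounds against samples in multi-distribution learning. Closest in technique is convex optimization with an oracle that minimizes over a ball (Carmon et al., 2020; Adil et al., 2024). The bounds there match up to logarithmic factors, which include the dependence on the accuracy. That dependence is what Eq. 1 determines for our problem.

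Both of our bounds are nonasymptotic, and both are expressed through one recursion. Throughout,

$$S=D+\log(100NR).$$

Given $\Lambda>0$ and $g_0>0$, define

$$s_t=D+\log\frac{\Lambda}{g_t},\qquad g_{t+1}=g_t\,\frac{s_t}{S}.\tag{3}$$

Equivalently, $s_{t+1}=s_t+\log(S/s_t)$. The map $s\mapsto s+\log(S/s)$ is strictly increasing on $[1,S]$ and fixes $S$. So if $s_0\in[1,S]$, then all $s_t$ lie in $[1,S]$ and $g_t$ is nonincreasing. The upper and lower bounds use Eq. 3 with different values of $\Lambda$ and $g_0$.

## 2 Self-contrastive estimation with a stale generator

Samples from a frozen copy $p_{\theta_t}$ describe the likelihood well beyond its gradient at $\theta_t$. Define

$$w_\theta(x)=\exp\langle\theta-\theta_t,\,T(x)-m\rangle.$$

Write $\mathbb E$ and $P$ for expectation and probability under $p_{\theta_t}$, and $\hat{\mathbb E}$ and $\hat P$ for their empirical versions over $N$ samples. Then

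$$\mathbb E\,w_\theta=e^{G(\theta)-G(\theta_t)}.\tag{4}$$

Our learner starts at any $\theta_0\in\Theta$. For $t=0,\dots,R-1$ it draws $N$ samples from $p_{\theta_t}$. It then lets $\theta_{t+1}$ minimize the convex function $\hat{\mathbb E}w_\theta$, to within $1/N$, over the trust region

$$\Theta_t=\theta_t+\eta_t(\Theta-\theta_t),\qquad\eta_t=\frac{S+1-s_t}{S}.$$

This is the method of Geyer and Thompson (1992) with a particular schedule of trust regions.

It is also a form of SCE, by a known limit of NCE (Riou-Durand and Chopin, 2018). Take $p_g=p_{\theta_t}$ and the unnormalized model $p_m=w_\theta p_g\propto p_\theta$. Since $\mathbb E_{p_d}\log w_\theta=0$, the sampled value function satisfies

$$\hat V_\nu+\log\nu=-\mathbb E_{p_d}\log(1+w_\theta/\nu)-\nu\,\hat{\mathbb E}\log(1+w_\theta/\nu).$$

As $\nu\to\infty$ this tends to $-\hat{\mathbb E}w_\theta$, uniformly on $\Theta$. Maximizing $\hat V_\nu$ over $\Theta_t$ with a large enough weight $\nu$ is therefore a valid step.

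**Upper bound.** *Suppose that $N\ge10^6kS^5$, and run Eq. 3 with $\Lambda=10^8kRS^5$ and $g_0=D$. With probability at least $0.97$, this learner satisfies $G(\theta_t)\le g_t$ for all $t\le R$.*

The hypothesis gives $D\le\Lambda\le100NR$, so $s_0\in[1,S]$ and $\eta_t\in(0,1]$. The claim holds at $t=0$. Condition on a history in which $\gamma:=G(\theta_t)\le g_t$, and abbreviate $g=g_t$, $g'=g_{t+1}$ and $\eta=\eta_t$. It suffices to show that $G(\theta_{t+1})\le g'$ except with probability $3/(100R)$.

Note that $g'=(1-\eta)g+g/S$. Set

$$\tau=e^{g'-\gamma},\qquad K=\tau e^{\eta S},\qquad\kappa=\frac{12kS}{N},\qquad\beta=\frac1{100S^2}.$$

By Eq. 4, our goal is $\mathbb E w_{\theta_{t+1}}\le\tau$. The level $K$ will be used to truncate the weights, in the analysis only. Because $g'\ge(1-\eta)\gamma$, we have $\tau\ge e^{-\eta\gamma}$, and hence $K\ge1$. By the definitions, $e^{\eta S}=eNg/(10^6kS^5)$. Therefore

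$$\frac1N\le\frac KN\le\kappa K\le\tau g\beta^2.\tag{5}$$

We first show that the range of the likelihood controls the tails of the weights. Any $\theta\in\Theta_t$ equals $\theta_t+\eta(\theta'-\theta_t)$ for some $\theta'\in\Theta$, and then $w_\theta^{1/\eta}=w_{\theta'}$. Applying Eq. 4 to $\theta'$ gives

$$\mathbb E(w_\theta/K)^{1/\eta}\le e^{D-\gamma}\tau^{-1/\eta}e^{-S}\le e^{D-S}=\frac1{100NR}.$$

Let $\bar w_\theta=\min(w_\theta,K)$. Markov's inequality and the bound $(r-1)_+\le r^{1/\eta}$ for $r\ge0$ now give

$$P(w_\theta>K)\le\frac1{100NR},\qquad\mathbb E w_\theta-\mathbb E\bar w_\theta\le\frac KN\qquad(\theta\in\Theta_t).\tag{6}$$

Next we control the sampling error. We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $v$, and $\kappa_0=4\big(v\log(2N+1)+\log(4/\delta)\big)/N$, each of

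$$P(H)-\hat P(H)\le\sqrt{\kappa_0P(H)},\qquad\hat P(H)-P(H)\le\sqrt{\kappa_0\hat P(H)}$$

holds for all $H$ in the class with probability at least $1-\delta$. Apply this to the sets defined by open half-spaces in $T(x)$, with $v\le k+1$ and $\delta=1/(100R)$. Then $\kappa_0\le\kappa$, and the second inequality implies $\sqrt{\hat P(H)}\le\sqrt{P(H)}+\sqrt\kappa$. So except with probability $2/(100R)$,

$$|\hat P(H)-P(H)|\le\sqrt{\kappa P(H)}+\kappa\tag{7}$$

for all sets of the form $\{w_\theta>r\}$ or $\{w_\theta<r\}$.

We claim that Eq. 7 implies

$$|\hat{\mathbb E}\bar w_\theta-\mathbb E\bar w_\theta|\le\frac{\tau g}{5S}\qquad\text{whenever }G(\theta)\le g'.\tag{8}$$

Fix such a $\theta$ and drop the subscript, so that $\mathbb E w\le\tau$.

Suppose first that $g\ge1$. Write $\bar w=\int_0^K\mathbf 1\{w>r\}\,dr$ and integrate Eq. 7. By Cauchy–Schwarz and Eq. 5, the error is at most

$$\sqrt{\kappa K\tau}+\kappa K\le2\tau g\beta\le\frac{\tau g}{5S}.$$

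Now suppose that $g<1$. Then $\tau\in[1/e,e]$ and $K\le N$. Here we need to know that the variance shrinks with the gap. We use a midpoint argument familiar from work on fast rates (see van Erven et al., 2015). The function $\sqrt w$ is the weight of the parameter $(\theta+\theta_t)/2\in\Theta$, so Eq. 4 gives $\mathbb E\sqrt w\ge e^{-g}$. Thus

$$\mathbb E(\sqrt w-1)^2\le e^g-2e^{-g}+1\le4g.$$

Since $|\bar w-1|\le2\sqrt K\,|\sqrt w-1|$, it follows that $\sigma^2:=\mathbb E(\bar w-1)^2\le16Kg$.

Let $H_r=\{w<r\}$ for $0<r<1$ and $H_r=\{w>r\}$ for $1<r<K$. Then

$$\bar w-1=\int_1^K\mathbf 1_{H_r}\,dr-\int_0^1\mathbf 1_{H_r}\,dr,\qquad\sqrt{P(H_r)}\le\min\Big\{1,\frac{\sigma}{|r-1|}\Big\}.$$

Splitting the range of integration at $|r-1|=N^{-1/2}$ gives

$$\int_0^K\sqrt{P(H_r)}\,dr\le2N^{-1/2}+2\sigma\log(K\sqrt N)\le2\sqrt\kappa+3S\sigma.$$

By Eqs. 7 and 5, the error is at most

$$3\kappa K+12S\sqrt{\kappa Kg}\le3\tau g\beta^2+12\sqrt e\,S\tau g\beta\le20S\tau g\beta=\frac{\tau g}{5S}.$$

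This proves Eq. 8.

Finally, we compare with a step toward a minimizer $\theta^*$ of $G$, as is usual for trust-region methods. The point $\theta^\circ=\theta_t+\eta(\theta^*-\theta_t)$ lies in $\Theta_t$, and convexity gives $G(\theta^\circ)\le(1-\eta)g=g'-g/S$. This point does not depend on the new samples. By Eq. 6, except with probability $1/(100R)$, none of them has $w_{\theta^\circ}>K$. In that case Eq. 8 and $g\le S$ give

$$\hat{\mathbb E}w_{\theta^\circ}\le\tau e^{-g/S}+\frac{\tau g}{5S}\le\tau-\frac{3\tau g}{10S}.$$

If $G(\theta_{t+1})>g'$, then some $\tilde\theta$ on the segment from $\theta^\circ$ to $\theta_{t+1}$ has $G(\tilde\theta)=g'$. By Eqs. 6, 8 and 5,

$$\hat{\mathbb E}w_{\tilde\theta}\ge\hat{\mathbb E}\bar w_{\tilde\theta}\ge\tau-\frac KN-\frac{\tau g}{5S}>\hat{\mathbb E}w_{\theta^\circ}+\frac1N.$$

But $\hat{\mathbb E}w_\theta$ is convex and is at most $\hat{\mathbb E}w_{\theta^\circ}+1/N$ at both ends of the segment. This contradiction proves the upper bound. ∎

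The bound has a simple explicit consequence. We have $S-s_0\le\log N$, and $\log(S/s)\ge1-s/S$ gives $S-s_{t+1}\le(1-1/S)(S-s_t)$. Hence

$$g_R=\frac{10^6kS^5}{N}\,e^{S-s_R}\le10^6kS^5\,N^{-1+e^{-R/S}}.$$

In particular, the gap is $O(kS^5/N)$ once $R\ge S\log\log N$.

## 3 Fewer refreshes cannot implement maximum likelihood

The learner above discards old samples, uses no momentum, and samples from only one model at a time. One might expect a more elaborate learner to be much faster. We now construct a model on which every learner is limited by the same recursion.

**Lower bound.** *Let $N,R\ge1$, $q=\lceil4S\rceil$ and $k\ge(R+1)q^2$. Run Eq. 3 with $\Lambda=\min\{1,S/(3R)\}$ and $g_0=\Lambda D/2$. Fix any learner with $R$ refreshes.*

*(a) There is a problem with $G\le D$ on which $G(\hat\theta)>g_R/4$ with probability at least $0.88$.*

*(b) For every $n\ge1$ there are a model and a parameter $\theta^*\in\Theta$ with $\max_\Theta\mathrm{KL}(p_{\theta^*}\|p_\theta)\le D$ such that, if the training set consists of $n$ independent draws from $p_{\theta^*}$, then with probability at least $0.88$,*

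$$\mathrm{KL}(p_{\theta^*}\|p_{\hat\theta})>g_R/3-\log(101n).$$

*In both cases the sample space is finite and $|\langle\theta,T(x)\rangle|\le S$ on $\Theta$.*

The model is supported on the prefixes of a secret string. To make a prefix likely enough to be sampled, the learner must know its next-to-last letter, so each refresh reveals at most one new letter. Revealing random directions one per round is the method of Nemirovski (1994) for parallel convex optimization; see also Diakonikolas and Guzmán (2019). Our task is to weight the prefixes so that the cost of the missing letter follows Eq. 3 while the range of the likelihood stays below $D$.

We begin with the weights. Here $s_0=D+\log(2/D)\in[1,S]$, so every $g_j$ is at most $D/2$. Put $c_0=g_0$, and for $1\le j\le R$ put

$$c_j=s_{j-1},\qquad b_j=S-g_{j-1}\ge S/2.$$

Define $\Pi_R=1$ and $\Pi_{j-1}=\Pi_jb_j/S$. Let $\pi_0=\Pi_0$ and $\pi_j=\Pi_j-\Pi_{j-1}=\Pi_jg_{j-1}/S$, so that $\Pi_j=\sum_{i\le j}\pi_i$. These definitions and Eq. 3 give

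$$\pi_jc_j=\Pi_jg_j,\qquad\pi_jb_j=\Pi_{j-1}g_{j-1},\qquad g_{j-1}e^{c_j}=\Lambda e^D\le\frac{Se^D}{3R}.\tag{9}$$

The first identity holds for $j\ge0$ and the others for $j\ge1$.

Next we define the model. A parameter $\theta$ consists of $R+1$ row-stochastic $q\times q$ matrices $\theta^{(1)},\dots,\theta^{(R+1)}$. Any remaining coordinates are fixed at zero. A *letter* is a map $a:\{1,\dots,q\}\to\{1,\dots,q\}$. The mismatch between the $j$th matrix and the letter $a$ is

$$z_j(a)=\frac1q\sum_{i=1}^q\sum_{i'\ne a(i)}\theta^{(j)}_{ii'}\in[0,1].$$

It is linear in $\theta$, and it vanishes when $\theta^{(j)}$ is the matrix of the map $a$.

For fixed $\theta$ and a uniformly random letter $a$, the quantity $1-z_j(a)$ is an average of $q$ independent variables in $[0,1]$, each with mean $1/q$. Since $S/q\le1/4$ and $q\ge23$, convexity of the exponential and Markov's inequality give

$$\mathbb E_a\,e^{-Sz_j(a)}\le e^{-S}\Big(1+\frac{e^{1/4}-1}{q}\Big)^q\le\frac32e^{-S},\qquad\Pr_a\Big[z_j(a)\le\frac12\Big]\le\frac2q<0.09.\tag{10}$$

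The sample space consists of all strings of at most $R+1$ letters, including the empty string $\varnothing$. The features are defined by $T(\varnothing)=0$ and

$$\langle\theta,T(a_1)\rangle=c_0z_1(a_1),\qquad\langle\theta,T(a_1\cdots a_{j+1})\rangle=c_jz_{j+1}(a_{j+1})-b_jz_j(a_j).$$

These values lie in $[-S,S]$. Everything so far is known to the learner.

Now draw a secret string $u_1\cdots u_{R+1}$ uniformly at random, and let $x_j=u_1\cdots u_{j+1}$ for $0\le j\le R$. Set $h(x_j)=\pi_j$, $h(\varnothing)=A$, and $h=0$ elsewhere. We take $A=1$ for part (a) and $A=100n$ for part (b). For now, let every training point be $\varnothing$, so that $m=0$.

Write $z_j=z_j(u_j)$, $\ell_j=\langle\theta,T(x_j)\rangle$ and $W=\sum_{j=0}^R\pi_je^{\ell_j}$. Then $Z=A+W$. By Eq. 9, the weighted sums of the $\ell_i$ telescope:

$$\sum_{i\le j}\pi_i\ell_i=\Pi_jg_jz_{j+1}.\tag{11}$$

Jensen's inequality therefore gives

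$$W\ge\sum_{i\le j}\pi_ie^{\ell_i}\ge\Pi_je^{g_jz_{j+1}}\qquad(0\le j\le R).\tag{12}$$

In particular, $W\ge e^{g_Rz_{R+1}}\ge1$. The parameter $\theta^*$ at which every $z_j$ vanishes has $W=1$, so it maximizes the likelihood, and

$$G=\log\frac{A+W}{A+1}\le\log W.$$

For $j\ge1$, Eq. 9 and $\pi_j\le g_{j-1}/S$ give $\pi_je^{\ell_j}\le e^D/(3R)$. Hence $W\le e^{D/2}+e^D/3\le e^D$, and the problem satisfies $G\le D$.

Eq. 12 also shows that long prefixes are hidden. For $j\ge1$, apply it with index $j-1$ and use Eq. 9:

$$p_\theta(x_j)\le\frac{\pi_je^{c_j-b_jz_j}}{\Pi_{j-1}e^{g_{j-1}z_j}}=\frac{g_{j-1}e^{c_j}}{b_j}\,e^{-Sz_j}\le\frac{2}{3R}\,e^{D-Sz_j}.$$

So whenever $\theta$ is independent of $u_j$, Eq. 10 gives

$$\mathbb E\,p_\theta(x_j)\le\frac{e^{D-S}}{R}=\frac1{100NR^2},\tag{13}$$

where the expectation is over $\theta$ and the secret.

To use this against an adaptive learner, we run the learner in a simulation. At refresh $t\in\{1,\dots,R\}$, any sample longer than $t$ letters is replaced by a draw from the same model conditioned on length at most $t$. After $t\in\{0,\dots,R\}$ refreshes, an evaluation of $h$ at a string longer than $t$ letters is answered with $0$.

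The conditioned distribution at refresh $t$, and the values of $h$ on strings of length at most $t$, depend on the secret only through $u_1,\dots,u_t$. By induction, the same is true of the law of everything that the simulated learner sees before refresh $t+1$. Its choices up to that time are therefore independent of $u_{t+1},\dots,u_{R+1}$.

The simulation rarely intervenes. A sample at refresh $t$ is replaced only if it equals $x_j$ for some $j\ge t$, and the parameter used for that sample is independent of each such $u_j$. Summing Eq. 13 over at most $R$ values of $j$ and over $NR$ samples, the probability of any replacement is at most $0.01$. An evaluation after $t$ refreshes is answered wrongly only if letter $t+1$ of the query equals $u_{t+1}$. This has probability at most $q^{-q}\le e^{-S}$, so the $NR$ evaluations contribute at most another $0.01$.

The real and simulated runs can be coupled to agree until the first intervention. The simulated output is independent of $u_{R+1}$. By Eq. 10, the real output therefore satisfies

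$$z_{R+1}>\tfrac12\quad\text{with probability at least }0.89.\tag{14}$$

For part (a), on this event,

$$G=\log\frac{1+W}{2}\ge\frac12\log W\ge\frac12g_Rz_{R+1}>\frac{g_R}4.$$

For part (b), we have $p_{\theta^*}(\varnothing)=A/(A+1)$. So $n$ draws from $p_{\theta^*}$ all equal $\varnothing$ with probability at least $0.99$, independently of the secret, and the event in Eq. 14 has probability at least $0.88$. Every $\ell_j$ vanishes at $\theta^*$, so Eq. 11 gives

$$\mathrm{KL}(p_{\theta^*}\|p_\theta)=\log\frac{A+W}{A+1}-\frac{g_Rz_{R+1}}{A+1}.$$

This is at most $D$. By Eq. 12 it is at least $\frac A{A+1}g_Rz_{R+1}-\log(A+1)$, which exceeds $g_R/3-\log(101n)$ when $z_{R+1}>1/2$.

These probabilities are averages over the secret, so in each part some fixed secret attains them. This proves the lower bound. ∎

This bound also has a simple explicit consequence. If $R\le D/3$, then $\Lambda=1$, $s_0\ge D/2$ and $S-s_0=\log(50NRD)$. Using $\log(S/s_0)\le(S-s_0)/s_0$, we obtain

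$$g_R\ge\frac D2\Big(\frac{s_0}S\Big)^R\ge\frac D2\,(50NRD)^{-2R/D}.$$

Suppose that $D\to\infty$, that $N$ and $n$ are polynomial in $D$, and that $R=o(D)$. Part (b) then says that the learned model is still $D^{1-o(1)}$ nats from the true distribution, although that distribution belongs to the family. This is claim (iii) of the abstract.

## 4 Counting the refreshes

It remains to check that the two versions of Eq. 3 take asymptotically the same number of steps to reach a given accuracy.

Let $f(s)=\log(S/s)$, so that $s_{t+1}=s_t+f(s_t)$. For $1\le s_0<s^\dagger<S$, let $t^\dagger$ be the first index with $s_t\ge s^\dagger$, and let

$$J=\int_{s_0}^{s^\dagger}\frac{ds}{f(s)}.$$

Because $f$ is decreasing, the integral of $1/f$ over one step $[s_t,s_{t+1}]$ lies between $1$ and $f(s_t)/f(s_{t+1})$. Moreover,

$$1-\frac{f(s_{t+1})}{f(s_t)}=\frac{\log(1+f(s_t)/s_t)}{f(s_t)}.$$

If $s_t\ge\sqrt S$, the right side is at most $S^{-1/2}$. Otherwise $f(s_t)\ge\frac12\log S$, and the right side is at most $\log(1+f(s_t))/f(s_t)$. It thus tends to zero uniformly as $S\to\infty$. Summing over steps gives

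$$(1-o(1))J\le t^\dagger\le J+1.\tag{15}$$

For the upper bound take $s^\dagger=D+\log(\Lambda/\epsilon)$. Then $R$ refreshes suffice if $R\ge t^\dagger$. For the lower bound take $s^\dagger=D+\log(\Lambda/(4\epsilon))$. Then $R$ or fewer refreshes are insufficient if $R<t^\dagger$.

We will only use values $R=O(D+L)$. For these, the hypotheses of the theorem imply that $N\ge10^6kS^5$ and $k\ge(R+1)q^2$ for large $N$, so both bounds apply. They also imply, in both bounds, that

$$S=D+(1+o(1))L,\qquad\log\Lambda=o(L),\qquad s_0=D+o(L).$$

Consider $\epsilon=N^{-\alpha}$, so that $s^\dagger=D+(\alpha+o(1))L$. Substituting $s=D+Lx$ gives

$$\frac J{D+L}=\int_{o(1)}^{\alpha+o(1)}\frac{L\,dx}{(D+L)\log\frac S{D+Lx}}.$$

Since $\log(S/s)\ge(S-s)/S$, the integrand is at most $2/(1-x)$ for large $N$. Take any subsequence on which $D/L$ converges to some $\rho\in[0,\infty]$. For $0<x<\alpha$ the integrand converges to

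$$\Big[(1+\rho)\log\frac{1+\rho}{x+\rho}\Big]^{-1},$$

read as $1/(1-x)$ when $\rho=\infty$. Let $I$ be the integral in Eq. 1. The same substitution in $I/(D+L)$ gives the same bound and the same positive limit. By dominated convergence, $J=(1+o(1))I$ and $I=\Theta(D+L)$. The cases $\rho=\infty$ and $\rho=0$ give the two formulas listed in the introduction.

Now consider fixed $\epsilon$ with $D/L\to\infty$, and let $I=D\log D/L$. For $R=O(I)=o(D)$, the lower bound has $\Lambda=1$. In both bounds we then have $s^\dagger-s_0=\log D+O(1)$, and $f(s)=(1+o(1))L/D$ uniformly on $[s_0,s^\dagger]$. Again $J=(1+o(1))I$.

In either case $I\to\infty$, so Eq. 15 gives $t^\dagger=(1+o(1))I$. For each fixed $\zeta\in(0,1)$ and large $N$, it follows that $\lceil(1+\zeta)I\rceil$ refreshes suffice and $\lfloor(1-\zeta)I\rfloor$ do not. This proves the theorem. ∎

## 5 Discussion

A contrastive learner can approach maximum likelihood without copying its model at every step, and Eqs. 1 and 2 give the largest possible saving. When the gap is $g$, one refresh multiplies it by approximately

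$$\frac{D+\log(1/g)}{D+\log N}.$$

In the worst case, changing the classification loss, reusing samples, or annealing through the family cannot improve the resulting count to leading order. The sample size enters this factor only through its logarithm, so additional noise samples are a poor substitute for fresh ones.

These are minimax statements, and the hard model depends on $N$. They are therefore compatible with the consistency of NCE on a fixed problem with fixed noise. They also concern learners that treat the unnormalized density as a black box, request samples only from members of the family, and return a member of the family. A learner that exploits known structure, or that may enlarge the model, could do better.

One case remains open. Eq. 1 concerns maximizing the likelihood of an arbitrary training set, which is the setting of the equivalence between SCE and MLE. For data drawn from the model, part (b) of our lower bound is informative only while $g_R$ exceeds a multiple of $\log n$. We do not know whether a large sample from a well-specified model reduces the number of refreshes needed to reach accuracy $N^{-\alpha}$.
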